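# Typical Performance Threshold of Local Algorithms for Maximum Coverage Problem with Large Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far local algorithms can outperform the greedy algorithm for the maximum coverage problem on random $(L,R)$-biregular graphs, when $R\ge2$ is fixed and the set size $L$ is large. The performance threshold considered is the largest density of chosen sets at which an algorithm still attains the value of the linear-programming relaxation. With $d=L(R-1)$, the greedy threshold is $(\log d+o(1))/d$. We prove that the best threshold among local algorithms, which include belief propagation with any fixed number of iterations, is
$$\frac{\log d+\log\log d+O(\log\log\log d)}{d}.$$
The lower bound is achieved by a linear-time swap algorithm. The upper bound comes from a variational principle for the Bethe free energy. For $R=2$, this gives the second-order term of the largest density of factor-of-i.i.d. independent sets in the $d$-regular tree. To this order, that density agrees with the reconstruction threshold of the hard-core model.

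## I. Introduction

An approximation algorithm can be judged by its worst instance or by its behavior on random instances. For the maximum coverage (max-COV) problem the first question is settled. The greedy algorithm has ratio $1-1/e$ [2], and no polynomial-time algorithm has a better ratio unless P = NP [3]. The second question is less well understood.

On random instances, an algorithm usually succeeds up to a threshold value of a parameter and fails beyond it. Spin-glass theory suggests comparing this threshold with phase transitions of the solution space. A leading candidate is the clustering, or dynamical, transition [4,5], which is the reconstruction threshold of the corresponding model on a tree [6].

Takabe, Maehara and Hukushima [1] made such a comparison for max-COV with sets of size $L$ and elements of degree $R$. They found that the greedy algorithm attains the value of the linear-programming (LP) relaxation up to the density
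$$\rho_x^{\rm g}=\frac1R\Big\{1-[(L-1)(R-1)]^{-R/(LR-L-R)}\Big\}.$$
Using the cavity method and simulations, they argued that belief propagation (BP) goes further. They also raised the possibility of a dynamical transition. This leaves open how much BP, a modified greedy rule, or any other local method can gain, and which transition limits the gain.

Put $d=L(R-1)$. For fixed $R$ and large $L$, we have $\rho_x^{\rm g}=(\log d+o(1))/d$. The case $R=2$ is the independent set problem on random $d$-regular graphs. There the optimal density is $(2+o(1))\log d/d$ [7], and the greedy value is known rigorously [8,9]. Better local algorithms have been evaluated for small degrees [10]. Following Gamarnik and Sudan [11], Rahman and Virág [12] proved that local algorithms cannot exceed $(1+o(1))\log d/d$. Leading-order barriers are also known for low-degree polynomials and for related packing problems [13,14], and the average-case ratio of greedy for max-COV is studied in [15]. At leading order, however, greedy cannot be distinguished from the best local algorithm.

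In this paper we determine the next term. Let $\rho_x^{\rm loc}$ be the best threshold of a local algorithm. Theorems 1 and 2 show that, for each fixed $R\ge2$ and all sufficiently large $L$,
$$\log d+\log\log d-9\ \le\ d\,\rho_x^{\rm loc}\ \le\ \log d+\log\log d+15\log\log\log d. \tag{1}$$
The largest gain over greedy available to a local algorithm is therefore $(1+o(1))\log\log d/d$. To our knowledge both bounds are new, even for $R=2$. In that case the reconstruction threshold of the hard-core model lies at density $(\log d+\log\log d+O(\log\log\log d))/d$ [16,17]. Thus the threshold of local algorithms matches the dynamical transition at an order where the greedy threshold does not.

Several ingredients have earlier sources. Our algorithm uses the plateau move of clique heuristics [18]. Frieze and Sorkin [19] used longer sequences of replacements to beat greedy in random assignment problems. Partial exposure of an algorithm's randomness follows [11,12]. Lemma 1 is a fractional and conditional version of the edge–vertex entropy inequality [20–22]. Lemma 5 is in the spirit of the barrier for balanced independent sets [23], and replacing a factor by its spanning trees goes back to [24]. The main new step is to maximize a Bethe free energy over *fractional* local algorithms and then improve the maximizer whenever its density is too high.

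Section II defines the problem and the algorithms. Section III proves the lower bound. Section IV shows that averaging a local algorithm cannot decrease its Bethe free energy, and Section V estimates the small occupation probabilities that averaging creates. Section VI proves the upper bound, and Section VII discusses the results.

## II. Max-cover problem and local algorithms

### A. Maximum coverage problem

An instance is a bipartite graph with $N$ *sets* $i\in V_1$ of degree $L$ and $LN/R$ *elements* $a\in V_2$ of degree $R$. We take it uniformly at random and let $N\to\infty$ first. Neighborhoods are denoted by $\partial i$ and $\partial a$. We write $i\sim j$ if two distinct sets share an element, and we measure distances between sets in the graph $\sim$.

One chooses a fraction $\rho_x$ of the sets so as to maximize the fraction $\rho_y$ of covered elements. Always $\rho_y\le R\rho_x$. Equality holds exactly when the chosen sets are disjoint, that is, when they form a *packing*. For $\rho_x\le1/R$, the value $R\rho_x$ is both the LP value and the replica-symmetric prediction [1].

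### B. Local algorithms

Give the sets of the infinite $(L,R)$-biregular tree i.i.d. random labels. A *local function* is a family of bounded random variables computed from the labels within a fixed radius, by a measurable rule that commutes with the automorphisms of the tree. Fresh independent labels may be added at any time.

A *local algorithm* is a $\{0,1\}$-valued local function on $V_1$. We also call its support a *local set*. BP with a fixed number of iterations and of parallel decimation rounds is an example. Define
$$\rho_x^{\rm loc}=\sup\{\mathbb P(i\in X): X\text{ is a local set and a packing}\}.$$
No bound on the radius is imposed in this supremum. It is unchanged if arbitrary factors of i.i.d. are allowed, since one can approximate them by local rules and delete conflicting sets.

This number is the performance threshold of the class. Any density below it is obtained with $\rho_y=R\rho_x$ by thinning a packing. Conversely, take any local algorithm and, at each element, discard all but one of the chosen sets containing it. This yields a packing and removes density at most $(L/R)(R\rho_x-\rho_y)$. Hence
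$$R\rho_x-\rho_y\ \ge\ \frac RL\,(\rho_x-\rho_x^{\rm loc}). \tag{2}$$
In the random graph, a given ball of radius $\frac13\log_dN+O(1)$ is a tree with probability $1-o(1)$. So (2) also holds there in expectation, up to an error vanishing as $N\to\infty$, for rules of radius at most $\frac13\log_dN$.

### C. Notation

Logarithms are natural, $R$ is fixed, and $L$ is sufficiently large. Implicit constants depend only on $R$. Put
$$\varphi=\log d,\qquad\lambda=\log\log d.$$
For local functions on sets and on elements, respectively, write
$$\langle X\rangle=d\,\mathbb EX_i,\qquad \langle Y\rangle_2=d\,\frac LR\,\mathbb EY_a .$$
The *size* of a local set is $|X|=\langle1_X\rangle$. Let $(\mathsf AX)_i=\sum_{j\sim i}X_j$. By symmetry, $\langle X\,\mathsf AY\rangle=\langle Y\,\mathsf AX\rangle$.

The binary entropy $h$ satisfies $x\log(1/x)\le h(x)\le x+x\log(1/x)$. For a local function $z\ge0$ with $\langle z\rangle=w$, Jensen's inequality gives
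$$\langle z\log(1/z)\rangle\le w\log(d/w)\le w\varphi+1. \tag{3}$$

## III. Typical analysis of swap algorithm

Each set has an independent Poisson clock of rate one and is initially *fresh*. When the clock of a fresh set rings and the set meets at most one chosen set, it becomes *chosen*. The chosen set that it meets, if there is one, is *retired* permanently. The algorithm stops at time $\varphi$.

The chosen sets always form a packing, and the expected running time on a finite graph is linear in $N$. The expected number of chains of $n$ successive rings that can influence a given set is at most $C(d)^n/n!$. The process on the tree is therefore well defined and is a limit of local rules. Its density $\rho(t)$ at time $t$ is also the limiting expected density on the random graph.

**Theorem 1.** *For fixed $R\ge2$ and sufficiently large $L$,*
$$d\rho_x^{\rm loc}\ge d\rho(\varphi)\ge\varphi+\lambda-9.$$

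*Proof.* Switch off the clock of a set $j$. The $L$ branches at $j$ then evolve independently. Let $O(t)$ indicate that a given element of $j$ is covered, and put $q_t=\mathbb P(O(t)=1)$.

For $a\in\partial j$, let $n_{ja}(t)$ count the covered elements of $\partial j\setminus a$ in this process. It is a sum of $L-1$ independent copies of $O(t)$. Let $T_{ja}$ be the first ring of the clock of $j$ at which $n_{ja}\le1$. In the real process, $j$ remains fresh before $T_{ja}$ whatever happens beyond $a$, and a fresh set influences no other set. Dropping subscripts, define
$$p_t=\mathbb P(T\le t),\qquad \gamma_t=\mathbb P(T>t,\ n(t)=0),\qquad I_t=\int_0^t\mathbb P\big(n(s)\le1\mid n(t)=0\big)\,ds .$$
The clock is independent of $n$, so Jensen's inequality gives
$$\gamma_t=\mathbb E\Big[1_{\{n(t)=0\}}\,e^{-\int_0^t1_{\{n(s)\le1\}}ds}\Big]\ge(1-q_t)^{L-1}e^{-I_t}. \tag{4}$$

Put $m_t=d\rho(t)$. By symmetry, swaps do not change the density. Thus $\rho'(t)$ is the probability that a set is fresh and has no chosen neighbor, and
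$$m_t'\ge d\,(1-q_t)\gamma_t. \tag{5}$$

Switching off $j$ changes whether $a$ is covered by another set only if $T_{ja}\le t$ and $T_{ka}\le t$ for some $k\in\partial a\setminus j$. These times are independent, so
$$|q_t-(R-1)\rho(t)|\le Rp_t^2. \tag{6}$$

Suppose for a contradiction that $m_\varphi<\varphi+\lambda-9$.

*Step 1: initial growth.* As long as $p_t\le d^{-2/3}$, Eq. (6) gives $Lq_t=m_t+o(1)$. Consequently
$$\gamma_t\ge(1-o(1))e^{-m_t-I_t},\qquad (e^{m_t})'\ge(1-o(1))\,d\,e^{-I_t},\qquad \mathbb P(n(t)\le1)\le5\varphi e^{-m_t}. \tag{7}$$
Since $I_t\le t$, we get $e^{m_t}\ge1+d\min(t,1)/3$. It follows that
$$p_t\le\int_0^t\mathbb P(n(s)\le1)\,ds=O(\varphi^2/d).$$
By continuity these estimates hold on all of $[0,\varphi]$. In particular, $m_s\ge\varphi-2$ for $s\ge1$.

*Step 2: covered elements are released.* For $1\le s<t\le\varphi$, put $\Gamma=\int_s^t\gamma_x\,dx$. We claim that
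$$k(s,t):=(L-1)\,\mathbb P(O(s)=1,\ O(t)=0)\ge\frac\varphi2\big(1-e^{-d\Gamma/2}\big). \tag{8}$$

Let $a$ be the element in question, and let $i\in\partial a\setminus j$. Run the process on the branch of $i$ away from $a$ alone. In this process $i$ is chosen at time $s$ with probability at least $(q_s-R^2p_\varphi^2)/(R-1)$.

Condition on the clock of $i$, on which of its $(L-1)(R-1)$ children have $T\le s$, and on all clocks in the branches of those children. This determines the status of $i$ at time $s$. Except with probability $e^{-d}$, at least $d/2$ children remain. Each of them, independently and with probability at least $\Gamma$, has $T\in(s,t]$ and $n(T)=0$. Such a child retires $i$ if $i$ is still chosen.

Independently, with probability $1-o(1)$, all sets in $\partial a\setminus\{i,j\}$ have $T>\varphi$. Summing the resulting disjoint events over $i$ and using $Lq_s\ge\varphi-3$ proves (8).

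*Step 3: the bound on $I_t$.* Suppose $I_x\le3$ for all $x\le t$. By (7) and our assumption, $\gamma_x\ge e^5/(d\varphi)$. Then (8) gives
$$k(s,t)\ge\min\{\varphi/4,\ 18(t-s)\}.$$
Given $n(t)=0$, the variable $n(s)$ is binomial with mean at least $k(s,t)$. It is therefore at most one with probability at most $3e^{-k(s,t)/2}$. Hence
$$I_t\le1+\tfrac13+3\varphi e^{-\varphi/8}\le2.$$
As $I_t$ is continuous, $I_t\le2$ on all of $[0,\varphi]$. Now (7) gives $e^{m_\varphi}\ge d\varphi/8$, a contradiction. ∎

## IV. Bethe free energy under averaging

An *exposure* is a splitting of the labels into two independent i.i.d. families, one exposed and one hidden. We denote by $\mathcal G$ the $\sigma$-field of the exposed family. Conditional expectations of local functions given $\mathcal G$ are local.

In the *exposure at rate $t$*, each label is exposed independently with probability $t$. Formally, the exposed family records a coin and, on heads, the label, while the hidden family supplies the label on tails. For bounded measurable $\psi$, the quantity $\langle\psi(\mathbb E[X\mid\mathcal G])\rangle$ is then a polynomial in $t$.

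We use two kinds of local *states* $X$.

* Numbers $X_i\in[0,1]$, with $X_a=(X_i)_{i\in\partial a}$.
* Probability laws $X_a$ on $\Omega^{\partial a}$, for a finite set $\Omega$, with consistent one-site marginals $X_i$.

Let $S(X_i)$ and $U(X_a)$ be continuous functions, with $U$ symmetric. Call the pair *tree-concave* if $S$ is concave and, for each $i\in\partial a$, the function $\sum_{j\in\partial a\setminus i}S(X_j)-U(X_a)$ is concave in $X_a$.

**Lemma 1.** *For a tree-concave pair, let $\Phi(X)=\langle S\rangle-\langle U\rangle_2$. Then $\Phi(\mathbb E[X\mid\mathcal G])\ge\Phi(X)$ for every local state and every exposure.*

*Proof.* For $Q\subset V_1$, let $X^Q$ be the conditional expectation of $X$ given $\mathcal G$ and the hidden labels in $Q$. Put
$$u_i(Q)=S(X_i^Q)-\frac1R\sum_{a\in\partial i}U(X_a^Q).$$
Let $Q$ contain each set independently with probability $t$. Then $\mathbb Eu_i(Q)$ is a polynomial in $t$, with derivative
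$$\sum_k\mathbb E[u_i(Q\cup k)-u_i(Q\setminus k)]=\mathbb E\sum_k[u_k(Q\cup i)-u_k(Q\setminus i)].$$
The equality holds because an automorphism exchanges $i$ and $k$.

The last sum is the change in $\sum_kS(X_k)-\sum_aU(X_a)$, taken over a sufficiently large ball about $i$. Root this ball at $i$ and group each element with its children. This displays the expression as a concave function. Since $X^{Q\setminus i}$ is the average of $X^{Q\cup i}$ over one hidden label, Jensen's inequality shows that the derivative is nonpositive. Compare $t=0$ with $t=1$. ∎

For the second kind of state, take $S=H$, the Shannon entropy, and $U(\nu_a)=D(\nu_a\|\bigotimes_i\nu_i)$. This pair is tree-concave because conditional entropy is concave.

Suppose that, given the labels, spins are sampled independently from local laws $\nu_i$. Let $\bar\nu_a$ and $\bar\nu_i$ be their laws given $\mathcal G$. Lemma 1 and the Gibbs variational inequality give
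$$\Big\langle \mathbb E_{\bar\nu_a}W-\log\mathbb E_{\otimes\bar\nu_i}e^W\Big\rangle_2\le\langle H(\bar\nu_i)-H(\nu_i)\rangle \tag{9}$$
for every bounded symmetric test function $W$ of the spins in $\partial a$. The function $W$ may depend locally on the exposed labels.

**Lemma 2.** *Let $X$ be a local set with $|X|\le d^{1/6}$. Let $n_k=\langle1\{\partial a\text{ contains at least }k\text{ sets of }X\}\rangle_2$. Then $n_2=O((|X|+\varphi)^2)$ and $n_3=O(|X|+1)$.*

*Proof.* Use (9) with trivial $\mathcal G$, spins $1_X$, and $W$ equal to $t$ times the indicator defining $n_k$. This gives
$$tn_k\le|X|(\varphi+1)+1+O(e^t|X|^kd^{2-k}).$$
Take $t=1$ for $k=2$, and $t=\varphi/2$ for $k=3$. ∎

## V. Fields acting on small occupations

From now on, set
$$\beta=\lceil\lambda+6\log\lambda\rceil,\quad \varepsilon=e^{-\beta},\quad\theta=1-\varepsilon,\quad\mu=\beta+2\log\beta,\quad\zeta=\varphi^{-5R^2}.$$
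A *field* is a local function $c$ with values in $[0,\beta]$. Its *mass* is $m(c)=\langle1-e^{-c}\rangle$.

If the values of $c$ were independent, $e^{-\mathsf Ac}$ would have mean close to $e^{-m(c)}$. A local rule can increase this mean by keeping the field away from selected sets. In this section we bound that effect.

Let $1/\kappa\ge2$ be an integer. The *$\kappa$-rounding* $\tau$ of $c$ is defined using fresh labels.

* If $c_i\ge\kappa$, round $c_i$ up to a multiple of $\kappa^2$.
* If $c_i<\kappa$, let $\tau_i=\kappa$ with probability $(1-e^{-c_i})/(1-e^{-\kappa})$, and let $\tau_i=0$ otherwise.

The field $\tau$ has at most $\beta/\kappa^2$ nonzero values, all at least $\kappa$. It satisfies
$$\mathbb E[\tau_i\mid\text{old labels}]\le(1+\kappa)c_i,\qquad m(c)\le m(\tau)\le|\{\tau\ne0\}|\le2m(c)/\kappa. \tag{10}$$
We write $H(\tau\mid\mathcal G)$ for the entropy of the conditional law of $\tau_i$.

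**Lemma 3.** *Let $\tau$ be a field with finitely many values, and let $p$ be a $[0,1]$-valued local function with $p\tau=0$. Put $\bar p=\mathbb E[p\mid\mathcal G]$ and $\bar c=-\log\mathbb E[e^{-\tau}\mid\mathcal G]$. If $\bar p\le\zeta$, then*
$$(1-\varphi^{-3})\langle\bar p\,\mathsf A\bar c\rangle\le\langle p\,\mathsf A\tau\rangle+\langle H(\tau\mid\mathcal G)\rangle+\langle h(\bar p)-h(p)\rangle .$$

*Proof.* Apply (9) to the spins $(\tau_i,B_i)$, where $B_i$ is Bernoulli with parameter $p_i$, and to
$$W=\sum_{i\in\partial a}B_i\sum_{j\in\partial a\setminus i}(\bar c_j-\tau_j).$$
The right side of (9) is at most the sum of the last two terms in the statement. Also
$$\langle\mathbb E_{\bar\nu_a}W\rangle_2=\langle\bar p\,\mathsf A\bar c\rangle-\langle p\,\mathsf A\tau\rangle.$$

It remains to bound $\mathbb Ee^W$ under the product law. Expand
$$e^W=\prod_i(1+B_iD_i),\qquad D_i=\exp\Big(\sum_{j\ne i}(\bar c_j-\tau_j)\Big)-1.$$
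The linear terms have mean zero. Moreover,
$$|D_i|\le e^{R\beta}\min\Big\{1,\sum_{j\neq i}(\bar c_j+\tau_j)\Big\}.$$
We have $B_k\tau_k=0$. We also have $\mathbb E\tau_j\le(1+\beta)\bar c_j$, because $x\le(1+x)(1-e^{-x})$. A term involving two indices $i\ne k$ therefore has mean at most
$$e^{R^2\beta}\,\mathbb E\Big[B_iB_k\sum_{j\ne i}(\bar c_j+\tau_j)\Big]\le e^{R^2\beta}\zeta(\beta+2)\,\bar p_i\sum_{j\ne i}\bar c_j .$$
Since $2^Re^{R^2\beta}\zeta(\beta+2)\le\varphi^{-3}$, we obtain $\log\mathbb Ee^W\le\varphi^{-3}\sum_i\bar p_i\sum_{j\ne i}\bar c_j$, as required. ∎

**Lemma 4.** *Let $c$ be a field of mass $m\le\varphi^2$.*

*(i) If $z$ is local, $0\le z\le\zeta$ and $w=\langle z\rangle\le\sqrt d$, then*
$$\langle z(\log(1/z)-\mathsf Ac)\rangle\le w\,(\log(d/w)+2-m)+1.$$

*(ii) Suppose $c$ has finitely many values. Let $B$ be a local set on which $c=0$, with $|B|\le\sqrt d$ and $\mathbb P(i\in B\mid\mathcal G)\le\zeta$. Then*
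$$|B|\,m\le|B|\,(\log(d/|B|)+4)+\langle1_B\mathsf Ac\rangle+\langle H(c\mid\mathcal G)\rangle+1 .$$

*Proof.* (i) Let $\tau$ be the rounding of $c$ with $\kappa=1/\lceil\varphi^3\rceil$. Its support has size $O(\varphi^5)$, and $d\,H(\tau_i)=O(\varphi^6)$. Apply Lemma 3 with trivial $\mathcal G$ and $p=z1_{\{\tau=0\}}/\zeta$. Here $\bar p\le\zeta$ and $\mathsf A\bar c\ge m$.

Multiply the resulting inequality by $\zeta$. The entropy of $\tau$, and the part of $z$ on the support of $\tau$, then contribute $O(\zeta\varphi^7)=o(1)$. By (10),
$$\langle z\log(1/z)\rangle-(1+\kappa)\langle z\,\mathsf Ac\rangle\le w\big(\log(d/w)+1-(1-\varphi^{-3})m\big)+1.$$
Add $\kappa$ times the first inequality of (3), and divide by $1+\kappa$.

(ii) Lemma 3 with $p=1_B$ gives
$$(1-\varphi^{-3})\langle\bar p\,\mathsf A\bar c\rangle-\langle\bar p\log(1/\bar p)\rangle\le\langle1_B\mathsf Ac\rangle+\langle H(c\mid\mathcal G)\rangle+|B|.$$
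The field $\bar c$ also has mass $m$. Apply (i) to $\bar p$ and $\bar c$, and use (3). The left side is then at least $|B|\,(m-\log(d/|B|)-3)-1$. ∎

Part (i) applies only to occupations below $\zeta$. Obtaining the coefficient one for $\log\log d$ requires occupations almost as large as $1/\varphi$. The next lemma provides for these.

**Lemma 5.** *If $c$ is a field of mass $m\in[\varphi,2R\varphi]$ and $0\le s\le6R^2\lambda$, then*
$$|\{\mathsf Ac\le s\}|=O\big(\lambda^3(\varphi+de^{s-m})\big).$$

*Proof.* Let $\tau$ be the rounding of $c$ with $\kappa=1/\lceil\lambda\rceil$. Its support has size $n=O(\varphi\lambda)$. Put $s'=s+6R^2+1$. By (10) and Markov's inequality, a set with $\mathsf Ac\le s$ has $\mathsf A\tau\le s'$ with conditional probability at least $1/s'$. It therefore suffices to prove that
$$|\{\tau=0,\ \mathsf A\tau\le s'\}|<P:=P_0+\lambda de^{s-m},\qquad\text{where }P_0=\varphi\lambda^2.$$

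Suppose not, and thin this local set to a local set $B$ of size exactly $P$. Note that $P\le\varphi^{O(1)}$. Expose all labels at rate $t$, and let
$$B'=\{i\in B:\ \mathbb P(i\in B\mid\mathcal G)\le\zeta\}.$$
Its size varies continuously from $P$ at $t=0$ to $0$ at $t=1$. Fix $t$ such that $|B'|=P/2$. We use the other half of $B$ to show that little entropy remains in $\tau$.

Thin $B\setminus B'$, using fresh hidden labels, to a local set $B''$ of size $P_0/2$. The probability $\mathbb P(i\in B''\mid\mathcal G)$ is either zero or at least $\zeta P_0/P$. Hence $\langle H(1_{B''}\mid\mathcal G)\rangle=O(P_0\lambda)$. Let
$$Z=\{i:\ \tau_i\ne0,\ \mathbb P(\tau_i\ne0\mid\mathcal G)\le\zeta\}.$$
Apply Lemma 4(ii) to the local set $Z$ and the field $\kappa1_{B''}$, whose mass lies between $\varphi\lambda/3$ and $\varphi\lambda$. We have
$$\kappa\langle1_Z\mathsf A1_{B''}\rangle\le\langle1_{B''}\mathsf A\tau\rangle\le s'P_0/2,$$
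and so
$$|Z|\,\varphi\lambda/3\le|Z|(\varphi+4)+O(P_0\lambda).$$
Thus $|Z|=O(\lambda^2)$. Splitting according to whether $\mathbb P(\tau_i\ne0\mid\mathcal G)$ exceeds $\zeta$, and using (3), we find
$$\langle H(\tau\mid\mathcal G)\rangle\le n\Big(1+\log\frac1\zeta+\log\frac\beta{\kappa^2}\Big)+|Z|(\varphi+1)+1=O(P_0).$$

Finally, apply Lemma 4(ii) to the local set $B'$ and the field $\tau$, and divide by $P/2$. This gives $m\le\log(d/P)+s+O(1)$, which contradicts $P\ge\lambda de^{s-m}$. ∎

**Lemma 6.** *Let $c$ be a field with $\varphi+\mu+6\log\lambda\le m(c)\le2R\varphi$. If $z$ is local, $0\le z\le\varepsilon$ and $\langle z\rangle=1$, then*
$$\langle z(\mu+\log(1/z)-\mathsf Ac)\rangle\le3-\log\lambda .$$

*Proof.* Put $f=z(\mu+\log\lambda+\log(1/z)-\mathsf Ac)$. We must show that $\langle f\rangle\le3$. By Lemma 4(i), the sets with $z\le\zeta$ contribute at most $2$.

Now let $z>\zeta$. Then $f\le0$ unless $\mathsf Ac\le s_*:=\lfloor6R^2\lambda\rfloor$. If $s-1\le\mathsf Ac\le s$, then $f\le\min\{\varepsilon s_*,\ \lambda e^{\mu-s}\}$, where the second bound is obtained by maximizing over $z$. Sum over $s=1,\dots,s_*$ and use Lemma 5. These sets contribute at most
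$$O\big(\lambda^5\varphi\varepsilon+\lambda^5e^{\varphi+\mu-m(c)}\big)=O(1/\lambda).\qquad∎$$

## VI. Analysis of relaxed lattice-gas model

### A. Pair interaction

For $y,y'\in[0,1]$, define
$$J(y,y')=\min\big\{I(\sigma;\sigma')+\beta\,\mathbb P(\sigma=\sigma'=1)\big\},$$
where $I$ is mutual information and the minimum is over couplings of Bernoulli variables with means $y$ and $y'$. The function $J$ is symmetric and continuous, and $J(y,0)=0$. The function $h(y)-J(y,y')$ is jointly concave, being a partial maximum of a conditional entropy minus a linear term.

Fix $0<y<1$, and put $\ell=h'(y)=\log((1-y)/y)$. The optimal coupling has odds ratio $\varepsilon$. It can therefore be parametrized by $b\in[0,\beta]$:
$$\mathbb P(\sigma'=1\mid\sigma=0)=\frac{1-e^{-b}}\theta,\qquad \mathbb P(\sigma'=1\mid\sigma=1)=\frac{\varepsilon(e^b-1)}\theta .$$
The mean $y'$ increases from $0$ to $1$ with $b$, and differentiation at the minimizer gives $\partial_yJ=b$. The first conditional probability is at least $y'$, so
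$$\partial_yJ(y,y')\ge-\log(1-\theta y')\ge\theta y'. \tag{11}$$

Put $r=e^{b-\ell}$ and $g(r)=(1+1/r)\log(1+r)$. The odds of $\sigma=1$ are $r$ given $\sigma'=0$, and $\varepsilon r$ given $\sigma'=1$. Substitution yields
$$J=h(y)-k(b)+\frac{y\varepsilon(e^b-1)}\theta\,[g(r)-g(\varepsilon r)],\qquad k(b)=y\,[g(r)-\log r].$$
Here $k(0)=h(y)$, and for all $b\ge0$,
$$k'(b)=-y\,\frac{\log(1+r)}r,\qquad 0\le k(b)\le(1-y)e^{-b}\,\big(1+\log(1+r)\big). \tag{12}$$
Thus $j_0=h(y)-k$ is increasing and concave on $[0,\infty)$, with $j_0(0)=0$.

The function $g$ is increasing, and $0\le g(r)-\log(1+r)\le1$. Hence $g(r)-g(\varepsilon r)\ge1$ for $r\ge e^3$, and
$$J\ge j_1(b):=j_0(b)+\tfrac12\,y\varepsilon e^b\,1\{b\ge4,\ b\ge\ell+3\}. \tag{13}$$

**Lemma 7.** *Let $|\ell|\le\beta$. If $b_1,b_2,\ldots\in[0,\beta]$ have sum at least $B=\beta+\ell+\frac32\log\beta$, then $\sum_nj_1(b_n)\ge2h(y)$.*

*Proof.* By monotonicity we may assume that the sum equals $B$. Let $b_1$ be the largest term, and put $u=(B-1)/2$. Both $u$ and $u-\ell$ are at least $\frac34\log\beta-\frac12$, and so are large.

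Suppose first that $b_1\ge u$. By subadditivity of $j_0$,
$$\sum_nj_1(b_n)\ge2h(y)-k(b_1)-k(B-b_1)+\tfrac12y\varepsilon e^{b_1}.$$
By (12), the two subtracted terms total at most
$$12\beta(1-y)e^{b_1-B}=12\beta^{-1/2}y\varepsilon e^{b_1},$$
which proves the claim in this case.

Suppose next that $b_1<u$. The sequence is then majorized by $(u,u,1,0,\dots)$, so
$$\sum_nj_0(b_n)\ge2h(y)-2k(u)+j_0(1).$$
Put $\Lambda=\log(1+e^{-\ell})$, which is at least $y$. By (12), $j_0(1)\ge(1-y)\Lambda/2$. If $y\ge1/2$, then $k(u)\le(1-y)e^{-u}(1+u+\Lambda)$. If $y<1/2$, then $k(u)\le ye^{\ell-u}(2+u-\ell)$. In either case $k(u)=o(j_0(1))$. ∎

### B. Free energy

For occupations $y_1,\dots,y_R$ around an element, let $U_k=\sum_{j\ne k}J(y_k,y_j)$ be the interaction on the star centered at $k$. With $\delta=d^{-3}$, define
$$U^*=\delta\log\Big(\frac1R\sum_ke^{U_k/\delta}\Big),\qquad U=U^*+\sum_{i<j<k}G(y_i+y_j+y_k),$$
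where
$$G(x)=50R\,(x-1.25)_+^2+3R\beta\,(x-1.4)_+^2 .$$
For $R=2$, this is simply $U=J$. In general,
$$\max_kU_k-\delta\log R\le U^*\le\max_kU_k.$$
The convex function $G$ satisfies $G(1.4)\ge R$, $G'\le15R$ on $[0,1.4]$, and $G'(1.6)\ge R\beta$. By (11),
$$U_k-U_{k'}\ge\theta\,(y_k-y_{k'})\sum_{j\ne k,k'}y_j\qquad\text{if }y_k\ge y_{k'}. \tag{14}$$

The free energy of a $[0,1]$-valued local function is
$$F(y)=\langle\mu y+h(y)\rangle-\langle U\rangle_2 .$$
Root the star centered at $k$ at any index $i$. Then $\sum_{j\ne i}h(y_j)-U_k$ is a sum of concave terms $h(y_j)-J(y_j,y_{\text{parent of }j})$. A soft minimum of concave functions is concave, and $G$ is convex. Lemma 1 therefore applies to $F$.

Call a local function *admissible* if its values lie in $\{0\}\cup[\varepsilon,1]$. Let $F^*$ be the supremum of $F$ over admissible functions; it is finite. The indicator of a packing is admissible and has $U=0$, so
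$$F^*\ge\mu\,d\rho_x^{\rm loc}>0. \tag{15}$$

**Lemma 8.** *If $y$ is admissible and $F(y)$ is sufficiently close to $F^*$, then $\langle y\rangle\le2R\varphi$ and $F(y)\le\mu\langle y\rangle+1$.*

*Proof.* Put $m=\langle y\rangle$. Lemma 1 with trivial $\mathcal G$, together with (11), gives
$$0\le F(y)\le m\,(\mu+1+\log(d/m))-\theta m^2/R.$$
Hence $m\le2R\varphi$.

Call $i$ *improvable* if $\varepsilon\le y_i\le1-\varepsilon$ and
$$\mu+h'(y_i)-\sum_{a\in\partial i}\frac{\partial U(y_{\partial a})}{\partial y_i}>1.$$
By uniform continuity, there is $\eta=\eta(L,R)\in(0,\varepsilon/2)$ such that raising an improvable $y_i$ by $\eta$ gains at least $\eta/2$. Do this at every improvable set whose fresh uniform label is smaller than those of all its neighbors. The result is admissible, and $F$ increases by at least $(\eta/4)\,\mathbb P(i\text{ is improvable})$. We may therefore assume that this probability is at most $d^{-2}$.

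We now share out the interaction at each element among its sets. Call an element *overfull* if two of its occupations sum to at least $1.1$, or three sum to at least $1.4$. In that case $U\ge R$, and we give each of its sets the share $\log2$.

At any other element, let $w_k\propto e^{U_k/\delta}$ be probability weights, and put $\omega_{ij}=w_i+w_j$. Give $i$ the share $\frac12\sum_j\omega_{ij}J(y_i,y_j)$. These shares sum to $\sum_kw_kU_k\le U+\delta\log R$. Also
$$\partial U^*/\partial y_i=\sum_j\omega_{ij}b_j,\qquad b_j=\partial_yJ(y_i,y_j).$$
By (14) and admissibility,
$$w_{k'}\le d^{-3}\quad\text{if }y_k\ge y_{k'}+0.02\text{ and }y_j>0\text{ for some }j\ne k,k'. \tag{16}$$

We claim that every non-improvable $i$ with $\varepsilon\le y_i\le1-\varepsilon$ receives at least $h(y_i)-d^{-2}$ in total. We may assume that none of its elements is overfull.

Suppose $G$ contributes to $\partial U/\partial y_i$ at some element. Then $i$ belongs to a triple with sum above $1.25$, and all three occupations exceed $0.15$. By (16), centers with occupation at most $0.1$ have negligible weight. By (11), the share of $i$ at this element is then at least $0.005$. If there are 200 such elements, the claim follows. Otherwise, since $i$ is not improvable,
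$$\sum_{j\sim i}\omega_{ij}b_j\ge\mu+h'(y_i)-O(1). \tag{17}$$

If $b_j\ge3$, then $y_j\ge(1-y_i)(1-e^{-3})$, so $y_i+y_j\ge0.95$. Every other occupation at their common element is then below $0.45$. Thus (16) gives $\omega_{ij}\ge1-Rd^{-3}$.

If $b_j<3$, concavity gives $J(y_i,y_j)\ge b_j\,j_0(3)/3$. Let $v=\sum_{b_j<3}\omega_{ij}b_j$.

Form the list consisting of all $b_j\ge3$ and $\lfloor v/3\rfloor$ copies of $3$. By (17) and $\mu=\beta+2\log\beta$, this list satisfies the hypothesis of Lemma 7. With (13), we get
$$\sum_{j\sim i}\omega_{ij}J(y_i,y_j)\ge(1-Rd^{-3})\,2h(y_i),$$
which proves the claim.

The sets with $y_i>1-\varepsilon$ contribute $O(\varepsilon\beta\varphi)=o(1)$ to $\langle h(y)\rangle$, and the improvable sets contribute $O(1/d)$. Summing the shares gives $\langle h(y)\rangle\le\langle U\rangle_2+o(1)$. ∎

### C. Performance threshold

**Theorem 2.** *For fixed $R\ge2$ and sufficiently large $L$,*
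$$d\rho_x^{\rm loc}\le\varphi+\lambda+15\log\lambda .$$

*Proof.* Choose $y$ as in Lemma 8, with $F(y)\ge F^*-1$. By that lemma and (15), $d\rho_x^{\rm loc}\le\langle y\rangle+1$. Since $\mu=\lambda+8\log\lambda+O(1)$, it suffices to exclude
$$\langle y\rangle\ge\varphi+\mu+6\log\lambda+2. \tag{18}$$
Assuming (18), we construct an admissible function with free energy above $F^*$.

Expose the labels at rate $t$, and put
$$x=\mathbb E[y\mid\mathcal G],\qquad z=x\,1_{\{x<\varepsilon\}},\qquad y'=x-z.$$
The quantity $\langle z\rangle$ varies continuously from $\langle y\rangle$ at $t=0$ to $0$ at $t=1$. Fix $t$ such that $\langle z\rangle=1$. The function $y'$ is admissible, and $F(x)\ge F(y)$ by Lemma 1. The field $c=-\log(1-\theta y')$ has mass $\theta(\langle y\rangle-1)$, which lies in the range required by Lemma 6.

At an element, let $z_{(1)}$ be the largest value of $z$, and let $y'_{(2)}$ be the second largest value of $y'$. We claim that
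$$U(x)-U(y')\ge\sum_iz_i\sum_{j\ne i}c_j-3R^2z_{(1)}y'_{(2)}-\delta\log R. \tag{19}$$
This is clear if $y'$ vanishes at the element. Otherwise, let $k$ maximize $y'_k$. By (14), $k$ also maximizes $U_k(y')$. Then (11) gives
$$U^*(x)+\delta\log R\ge U_k(x)=U_k(y')+\sum_iJ(z_i,y'_k)\ge U^*(y')+c_k\sum_iz_i.$$

It remains to account for the terms $c_j$ with $j\ne k$. If $y'_{(2)}<0.8$, each of them is at most $3y'_{(2)}$. If $y'_{(2)}\ge0.8$, take any $i$ with $z_i>0$. The $G$-term for $i$ and the two largest occupations increases by at least $R\beta z_i$. No $G$-term decreases, so (19) holds in both cases.

To bound the error term in (19), write
$$\langle z_{(1)}y'_{(2)}\rangle_2=\int_0^\varepsilon\!\!\int_0^1\big\langle1\{z_{(1)}>u,\ y'_{(2)}>v\}\big\rangle_2\,dv\,du .$$
The support of $y'$ has size at most $\varphi^3$. By the bound on $n_2$ in Lemma 2, the range $u<\zeta$ contributes $O(\zeta\varphi^6)$.

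For $u\ge\zeta$, a counted element lies in three sets of $\{z>u\}\cup\{y'>v\}$. This local set has size at most $\zeta^{-1}+\varphi^3\le d^{1/6}$. By the bound on $n_3$, the range $u\ge\zeta$ contributes $O(\langle z\rangle+\varepsilon\langle y'\rangle+\varepsilon)=O(1)$.

Averaging (19) and applying Lemma 6 now gives
$$F(x)-F(y')\le\langle z(\mu+\log(1/z)-\mathsf Ac)\rangle+O(1)\le-\log\lambda+O(1).$$
Hence $F(y')\ge F^*+\log\lambda-O(1)>F^*$, a contradiction. ∎

## VII. Summary and Discussion

For fixed $R$ and large $L$, we have located the performance threshold of local algorithms for max-COV to second order. In comparison with the greedy threshold of [1],
$$\rho_x^{\rm loc}-\rho_x^{\rm g}=(1+o(1))\,\frac{\log\log d}{d}.$$
The swap algorithm obtains this gain by allowing one chosen set to be replaced at a time. No local rule, however elaborate its messages or its look-ahead, improves the coefficient. By (2), a local algorithm run above the threshold falls short of the LP value by a positive fraction of the elements. For $R=2$, the optimum continues to attain that value up to almost twice the density [7].

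The local stability threshold of the replica-symmetric solution, $1/(1+\sqrt{(L-1)(R-1)})$ [1], is of order $d^{-1/2}$ and lies far above (1). For $R=2$, it is instead the reconstruction threshold that agrees with the performance of local algorithms to second order.

The results are asymptotic in $L$ and give no numerical information for small degrees such as $(9,3)$. The upper bound covers rules of radius up to $\frac13\log_dN$. It does not cover general polynomial-time algorithms, or BP-guided decimation with a linear number of sequential rounds. The term $\log\log\log d$ in (1) may be an artifact of the proof. Removing it and finding the additive constant would be a step toward deciding whether local algorithms can pass the reconstruction threshold at large degree.

## References

[1] S. Takabe, T. Maehara and K. Hukushima, Typical approximation performance for maximum coverage problem, arXiv:1706.08721.

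[2] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, Math. Program. **14**, 265 (1978).

[3] U. Feige, J. ACM **45**, 634 (1998).

[4] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, Proc. Natl. Acad. Sci. USA **104**, 10318 (2007).

[5] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, FOCS 2008.

[6] M. Mézard and A. Montanari, J. Stat. Phys. **124**, 1317 (2006).

[7] A. Frieze and T. Łuczak, J. Combin. Theory Ser. B **54**, 123 (1992).

[8] N. C. Wormald, Ann. Appl. Probab. **5**, 1217 (1995).

[9] D. Gamarnik and D. A. Goldberg, Combin. Probab. Comput. **19**, 61 (2010).

[10] C. Hoppen and N. Wormald, Combinatorica **38**, 619 (2018).

[11] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017).

[12] M. Rahman and B. Virág, Ann. Probab. **45**, 1543 (2017).

[13] A. S. Wein, Optimal low-degree hardness of maximum independent set, arXiv:2010.06563.

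[14] A. Dhawan, E. C. Kızıldağ, N. Maitra, C. Mao and T. L. H. Wee, Half-optimal induced matchings in random graphs: online and low-degree algorithms, arXiv:2610.40369.

[15] E. Balkanski, J. Chatzitheodorou and F. Sentenac, On the average-case performance of greedy for maximum coverage, arXiv:2604.24884.

[16] G. R. Brightwell and P. Winkler, Random Struct. Algorithms **24**, 303 (2004).

[17] N. Bhatnagar, A. Sly and P. Tetali, Reconstruction threshold for the hardcore model, RANDOM 2010.

[18] W. Pullan and H. H. Hoos, J. Artif. Intell. Res. **25**, 159 (2006).

[19] A. Frieze and G. Sorkin, Efficient algorithms for three-dimensional axial and planar random assignment problems, arXiv:1008.0390.

[20] L. Bowen, Groups Geom. Dyn. **4**, 419 (2010).

[21] Á. Backhausz and B. Szegedy, Random Struct. Algorithms **53**, 389 (2018).

[22] E. Csóka, V. Harangi and B. Virág, Ann. Inst. H. Poincaré Probab. Statist. **56**, 2428 (2020).

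[23] W. Perkins and Y. Wang, On the hardness of finding balanced independent sets in random bipartite graphs, SODA 2024.

[24] M. J. Wainwright, T. S. Jaakkola and A. S. Willsky, IEEE Trans. Inf. Theory **51**, 2313 (2005).
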